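# Noninteractive Locally Private Learning of Linear Models at Every Privacy Level via Complex Hypercontractivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Smith and Xu showed that any 1-Lipschitz convex generalized linear loss can be minimized from a single locally private report per player. Their sample size is linear in the dimension $p$, but exponential in the inverse excess risk $1/\alpha$, and it contains a large power of the privacy parameter $\epsilon$. We determine how much of this cost a larger privacy budget can remove. The optimal exponent is

$$\mathcal E(\alpha,\epsilon)=\min\Big\{\frac1\alpha,\ \frac1{\epsilon\alpha^2}\Big\}.$$

For the hinge loss and $p\gtrsim\epsilon+1/\alpha$, every noninteractive protocol needs $\Omega(\alpha)\,e^{\Omega(\mathcal E)}$ players. For every loss in the class, a sample size linear in $p$ with exponential factor $e^{O(\mathcal E)}$ suffices. In high dimension, polynomial sample complexity therefore begins only at $\epsilon\asymp 1/(\alpha^2\ln(1/\alpha))$. The same holds without privacy when $\epsilon$ counts the bits in a report.

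For evaluating the hinge risk of a model chosen after the reports are sent, we also find the exact leading constant of the exponent. The lower bounds rest on a weighted complex hypercontractive inequality, which we prove directly.

## 1. Introduction

In noninteractive local differential privacy (LDP), each player randomizes her record once, before anything is known about the model that will be fitted. One report must therefore carry information about the inner product of the record with every possible model. Linear losses need only the mean of this inner product. The hinge loss also needs to know on which side of the kink it falls, and this is much more expensive. The same difficulty arises when records are compressed to a few bits before training.

**Problem Setting.** Player $i\in[n]$ holds a record $(x_i,y_i)$ drawn independently from an unknown distribution $\mathcal P$. The loss is $f(y\langle w,x\rangle)$ for a 1-Lipschitz convex $f$, and $w$ ranges over a convex set $\mathcal C\subseteq\mathbb R^p$. Write

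$$L_{\mathcal P}(w)=\mathbb E f(y\langle w,x\rangle),\qquad \mathrm{Err}_{\mathcal P}(w)=L_{\mathcal P}(w)-\min_{v\in\mathcal C}L_{\mathcal P}(v).$$

A protocol has *error $\alpha$* if its output satisfies $\mathbb E\,\mathrm{Err}_{\mathcal P}(w_{\rm priv})\le\alpha$ for every $\mathcal P$. Empirical risk is treated in Remarks 2 and 3. Our starting point is the following result.

**Theorem 1 (Wang, Smith and Xu, 2019).** *Under Assumption 1 below, there is a noninteractive $(\epsilon,\delta)$-LDP protocol with expected excess empirical risk $\alpha$ and sample size*
$$n=\tilde O\Big(\frac{d^{6d}C^d\,p}{\epsilon^{4d+4}\alpha^2}\Big),\qquad d=O(\alpha^{-3}),$$
*where the dependence on $\delta$ is suppressed.*

Its authors single out the dependence on $\alpha$ and on $\epsilon$ as two shortcomings. The formula suggests that the two are linked: read formally, its exponential factor disappears once $\epsilon\gtrsim\alpha^{-4.5}$. Dagan and Feldman (2020) later proved that some exponential dependence on $1/\alpha$ is necessary. Their argument loses a factor $e^{O(\epsilon)}$, however, and gives nothing once $\epsilon$ exceeds a small power of $1/\alpha$.

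**Our Contributions.** We answer the following question.

> *How much must each player reveal before the hinge loss can be minimized without interaction from polynomially many players, and what is the cost of revealing less?*

1. **A lower bound for every $\epsilon$ (Theorem 2).** For the hinge loss $[\frac12-y\langle w,x\rangle]_+$ used by Wang, Smith and Xu, every protocol needs $n\ge c\alpha\, e^{c\mathcal E(\alpha,\epsilon)}$. The bound allows $\epsilon$ to be as large as a constant fraction of $p$.

2. **A protocol with a matching exponent (Theorem 3).** For every loss in the class,
$$n=O\Big(\frac1{\alpha^2}\Big(1+\frac p{\min\{\epsilon,\epsilon^2\}}\Big)e^{C\mathcal E(\alpha,\epsilon)}\Big)$$
suffices under pure LDP.

3. **The exact constant for risk evaluation (Theorem 4).** Suppose the server must estimate the risk of $[\theta-y\langle w,x\rangle]_+$ within $\alpha$, at a point $w$ unknown to the players. For $1/\alpha\ll\epsilon\ll1/(\alpha^2\ln(1/\alpha))$ and $p\gg\epsilon$, the optimal sample size satisfies
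$$\ln n=(1+o(1))\,\frac{(1-\theta^2)^2\beta_*^2}{8\epsilon\alpha^2},$$
where $\beta_*=0.2801\ldots$ is Bernstein's constant.

All three results also hold for nonprivate $\ell$-bit reports, with $\epsilon=\ell\ln2$.

The main difficulty lies in the range $\epsilon\gg1/\alpha$. Since $p\,e^{O(1/\alpha)}$ players suffice at $\epsilon=1$, no argument that loses a factor $e^{\epsilon}$ can reach this range. We view the likelihood of a report as a function of the correlation between the record and a hidden direction, and continue it to complex correlations. Moving a distance $\eta$ off the real axis costs only $e^{O(\eta^2\epsilon)}$, and it damps oscillations of frequency $1/\alpha$ by $e^{-\Omega(\eta/\alpha)}$. Optimizing over $\eta\lesssim1$ gives $\mathcal E$.

## 2. Related Work

Duchi, Jordan and Wainwright (2013) obtained optimal interactive rates for LDP convex optimization. Duchi and Rogers (2019) identified the scaling $p/\min\{\epsilon,\epsilon^2\}$ for mean estimation at large $\epsilon$. Smith, Thakurta and Upadhyay (2017) raised the question of interaction.

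Zheng, Mou and Wang (2017) introduced polynomial approximation of gradients for smooth linear models. Wang, Smith and Xu (2019) extended it to Lipschitz losses; see also Wang et al. (2020). Zhang et al. (2017) used a similar device for quantized data.

| Source | Sample complexity | Scope |
|---|---|---|
| Wang, Smith and Xu (2019) | $\le p\,(C/\alpha^3)^{O(\alpha^{-3})}/\epsilon^{O(\alpha^{-3})}$ | All 1-Lipschitz convex $f$ |
| Dagan and Feldman (2020) | $\ge\exp(c\min\{p^{0.16},\alpha^{-0.19}\}-O(\epsilon))$ | A specially constructed $f$ |
| **This paper** | $\ge c\alpha\,e^{c\mathcal E}$ | Hinge loss, $p\ge C(\epsilon+1/\alpha)$ |
| **This paper** | $\le C\alpha^{-2}(1+p/\min\{\epsilon,\epsilon^2\})\,e^{C\mathcal E}$ | All 1-Lipschitz convex $f$ |

*Table 1: Noninteractive sample complexity for error $\alpha$. Here $c$ and $C$ are positive constants.*

Further noninteractive lower bounds are due to Daniely and Feldman (2019), Edmonds, Nikolov and Ullman (2020), and Edmonds, Nikolov and Pitassi (2022). They are designed for bounded $\epsilon$. From this line of work we take the averaging of two-point tests over a hidden parameter. From Dagan and Feldman we take the use of mixtures of biased product distributions on the cube.

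It is known that estimating a *single* inner product within $\alpha$ takes $\Omega(\alpha^{-2})$ bits (see Chakrabarti and Regev, 2012). This does not bound the accuracy of an average over many players: for linear losses, one bit per player suffices. The closest work at large budgets is that of Hadar, Liu, Polyanskiy and Shayevitz (2019), who determine the minimax variance of estimating a correlation from a given number of bits. A variance bound does not exclude efficient averaging either. Our argument shows that the noise in a report is also exponentially hard to deconvolve.

Lemma 4 is a weighted relative of the complex hypercontractive inequalities of Beckner (1975) and Weissler (1979), and follows their two-point method. Our protocols combine several known ideas:

- Gaussian deconvolution (Fan, 1991), recently applied to LDP learning with smooth losses by Dufraiche et al. (2026).
- Compression by rejection sampling (Bassily and Smith, 2015; Feldman and Talwar, 2021).
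- Reports whose component along the record is nearly fixed (Bhowmick et al., 2018).
- The use of side information by Hadar et al. (2019).

Cai and Low (2011) used Bernstein's constant to obtain a sharp minimax result in a Gaussian model.

## 3. Preliminaries

**Assumption 1.** Records satisfy $\|x\|_2\le1$ and $|y|\le1$. The set $\mathcal C$ is a closed convex subset of the unit ball, and $f$ is convex and 1-Lipschitz.

The loss depends only on $z=yx$, so we identify records with points $z$ of the unit ball. We write $f_\theta(t)=[\theta-t]_+$, and $h^\pm$ for the positive and negative parts of $h$.

**Differential privacy in the local model.** In a noninteractive protocol, public randomness selects a randomizer $Q_i$ for each player. The server sees the public randomness and the reports $Q_i(z_i)$.

**Definition 1.** A randomizer $Q$ is *$(\epsilon,\delta)$-LDP* if $Q(S\mid z)\le e^\epsilon Q(S\mid z')+\delta$ for all $z,z'$ and events $S$. It is *$\epsilon$-LDP* if $\delta=0$. It has *leakage at most $b$* if some probability measure $\nu$ satisfies $Q(\cdot\mid z)\le e^b\nu$ for all $z$. A protocol has one of these properties if all its randomizers do.

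The last notion is maximal leakage (Issa, Wagner and Kamath, 2020). An $\epsilon$-LDP randomizer has leakage at most $\epsilon$, and an $\ell$-bit randomizer has leakage at most $\ell\ln2$.

Let $Q\mathcal P$ be the law of a report when $z\sim\mathcal P$, and let $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$.

**Lemma 1.** *Let $(\mathcal P_{u,+},\mathcal P_{u,-})$ be pairs indexed by a random $u$. Suppose that $\mathbb E_uH^2(Q\mathcal P_{u,+},Q\mathcal P_{u,-})\le\mathsf h$ for every $Q$ of leakage at most $b$. Then for every protocol of leakage at most $b$, there is a $u$ for which the server's two views have total variation distance at most $\sqrt{n\mathsf h}$.*

*Proof.* Given $u$ and the public randomness, the reports are independent. Use $\mathrm{TV}\le H$, subadditivity of $H^2$ over products, and Jensen's inequality. ∎

We use the standard guarantee for projected stochastic gradient descent (SGD) with biased gradients.

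**Lemma 2.** *Let $F$ be convex and differentiable on $\mathcal C$. Suppose that, conditionally on the past, the $i$-th gradient estimate has second moment at most $G^2$ and mean within distance $e$ of $\nabla F(w_i)$. With step size $2/(G\sqrt n)$, the average $\bar w$ of $n$ iterates satisfies $\mathbb EF(\bar w)-\min_{\mathcal C}F\le2G/\sqrt n+2e$.*

**The noise operator.** For $\zeta\in\mathbb C$ and $g:\{\pm1\}^p\to\mathbb C$, define
$$T_\zeta g(u)=\sum_x g(x)\prod_{j=1}^p\frac{1+\zeta x_ju_j}2.$$
Expectations on the cube are uniform. Let $\Lambda=\{-1,-1+2/p,\dots,1\}$. For $\tau=(2j-p)/p\in\Lambda$, put
$$B_\zeta(\tau)=\binom pj\Big(\frac{1+\zeta}2\Big)^j\Big(\frac{1-\zeta}2\Big)^{p-j},\qquad\text{so that }\sum_\tau B_\zeta(\tau)=1.$$

For a possibly complex measure $\mu$ on $\Lambda$ and $u\in\{\pm1\}^p$, let $\mathcal P_{u,\mu}$ spread the mass $\mu(\tau)$ uniformly over the records $z=x/\sqrt p$ with $x\in\{\pm1\}^p$ and $\langle x,u\rangle=p\tau$. Writing $\hat u=u/\sqrt p$, we have
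$$\langle z,\hat u\rangle=\tau,\qquad\mathbb E[z\mid\tau]=\tau\hat u,\qquad\int g(x)\,d\mathcal P_{u,B_\zeta}=T_\zeta g(u).\tag{1}$$

**Approximation of the absolute value.** Let $E_k$ be the least uniform error in approximating $|s|$ on $[-1,1]$ by a polynomial of degree at most $k$.

**Lemma 3 (Bernstein; see Lubinsky, 2007, and Varga and Carpenter, 1985).** *The limit $\beta_*=\lim kE_k=0.2801\ldots$ exists. It equals the infimum of $\sup_{s\in\mathbb R}\big||s|-\Phi(s)\big|$ over entire functions $\Phi$ of exponential type at most 1.*

Let $\mathcal H$ be the space of real functions $h(s)=\int\hat h(\omega)e^{i\omega s}d\omega$ with $\hat h$ smooth and compactly supported in $\mathbb R\setminus[-1,1]$. These are Schwartz functions, and they satisfy $\int h=\int sh(s)\,ds=0$.

## 4. Main Results

### 4.1 Lower Bound for the Hinge Loss Function

We begin with the inequality that controls complex correlations.

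**Lemma 4.** *Let $0<\lambda<1$ and $|\zeta|<1$, and put $t=\operatorname{Re}\zeta$. Suppose that*
$$2(\operatorname{Im}\zeta)^2\le\lambda(1-\lambda)^2(1-|\zeta|^2)^2.$$
*Then for all $F:\{\pm1\}^p\to\mathbb C$ and $g:\{\pm1\}^p\to(0,\infty)$,*
$$\mathbb E\frac{|T_\zeta F|^2}{(T_tg)^{1-\lambda}}\le\mathbb E\frac{|F|^2}{g^{1-\lambda}}.$$
*In particular, $\mathbb E\big[|T_\zeta g|^2/(T_tg)^{1-\lambda}\big]\le\mathbb Eg^{1+\lambda}$ for every $g\ge0$ that is not identically zero.*

*Proof.* Both operators act one coordinate at a time, so it suffices to treat $p=1$. Put $s=1-\lambda$. By scaling and symmetry, assume $g(x)=1+cx$ with $0\le c<1$. Since $\mathbb E[R\,T_\zeta F]=\mathbb E[F\,T_\zeta R]$, duality of weighted $L^2$ spaces reduces the claim to
$$\mathbb E\big[|T_\zeta R|^2g^s\big]\le\mathbb E\big[|R|^2(T_tg)^s\big]\quad\text{for all }R(x)=r_0+r_1x.\tag{2}$$

Let $a_j=|\binom sj|$ for $j\ge1$. These numbers decrease and sum to 1, with $a_1=s$ and $a_2=s\lambda/2$. We have $(1+cx)^s=A_0(c)+A_1(c)x$, where
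$$A_0(c)=1-\sum_{j\ge1}a_{2j}c^{2j}\ge s,\qquad 0\le A_1(c)=\sum_{j\ge0}a_{2j+1}c^{2j+1}\le c.$$
Set
$$d=A_0(tc)-A_0(c)=\sum_{j\ge1}a_{2j}c^{2j}(1-t^{2j})\ge\tfrac12s\lambda c^2(1-t^2).$$
The right side of (2) minus the left side equals
$$d|r_0|^2+\big(d+(1-|\zeta|^2)A_0(c)\big)|r_1|^2+2\operatorname{Re}(\bar r_0r_1e),\qquad e=A_1(tc)-\zeta A_1(c).$$
This form is nonnegative if $|e|^2\le d^2+d(1-|\zeta|^2)A_0(c)$. For the real part of $e$,
$$|\operatorname{Re}e|=|t|\sum_{j\ge1}a_{2j+1}c^{2j+1}(1-t^{2j})\le d.$$
For the imaginary part, the hypothesis and $1-t^2\ge1-|\zeta|^2$ give
$$(\operatorname{Im}e)^2\le(\operatorname{Im}\zeta)^2c^2\le\tfrac12\lambda s^2c^2(1-|\zeta|^2)^2\le d(1-|\zeta|^2)A_0(c).$$
This proves (2). For the last claim, take $F=g$ and approximate $g$ by positive functions. ∎

The next lemma produces two laws for $\langle z,\hat u\rangle$ that differ in a prescribed way at scale $1/k$, yet lead to almost identical reports.

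**Lemma 5.** *Fix $t_0\in(-1,1)$, $\kappa\in(0,1)$ and $h\in\mathcal H$ with $\int|h|=2(1-\kappa)$. Let $\hat h$ be supported in $1\le|\omega|\le W$. There is a constant $C_0$, depending only on these data, with the following property.*

*Let $k\ge C_0$ and $p\ge C_0k$. Suppose that $\eta>0$ and $\lambda\in(0,1)$ satisfy*
$$\eta':=\eta+Wk/p<\pi/4,\qquad\tan^2(2\eta')\le2\lambda(1-\lambda)^2,\tag{3}$$
*and put*
$$M=C_0\sqrt k\,\exp\Big(\tfrac54k\eta^2-\tfrac k2(1-t_0^2)\sin2\eta\Big).$$
*Then there are a signed measure $\Delta$ and probability distributions $\mu_0$ and $\mu_\pm=\Delta^\pm+\kappa_\pm\mu_0$ on $\Lambda$ such that:*

*(a) The measure $\Delta$ does not depend on $\eta$ or $\lambda$. As $k\to\infty$ and $p/k\to\infty$, we have $\kappa_\pm\to\kappa$, and*
$$\sum_\tau\varphi(k(\tau-t_0))\Delta^\pm(\tau)\to\int\varphi\,h^\pm$$
*for every continuous $\varphi$ of at most linear growth.*

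*(b) $|\kappa_+-\kappa_-|\le M$.*

*(c) Every randomizer $Q$ of leakage at most $b$ satisfies*
$$\mathbb E_uH^2(Q\mathcal P_{u,\mu_+},Q\mathcal P_{u,\mu_-})\le\big(4M^2e^{\lambda b}/\kappa\big)^{1/(1+\lambda)}.$$

*Proof.* **Step 1: the construction.** Let $\xi_0=\operatorname{artanh}t_0$ and $v(t)=\exp(-k(\operatorname{artanh}t-\xi_0)^2)$. Define
$$\Delta(\tau)=k\,h(k(\tau-t_0))\int_{-1}^1v(t)B_t(\tau)\,dt,\qquad\kappa_\pm=1-\sum_\tau\Delta^\pm(\tau).$$

As a function of $t$, $\frac{p+1}2B_t(\tau)$ is the density of a rescaled Beta variable $X_\tau$. Its mean is $p\tau/(p+2)$ and its variance is at most $1/p$. Thus
$$\Delta(\tau)=\frac{2k}{p+1}\,h(k(\tau-t_0))\,\mathbb Ev(X_\tau).$$
The last factor lies in $[0,1]$. It tends to 1 uniformly on bounded ranges of $k(\tau-t_0)$, because $k\,\mathbb E(X_\tau-t_0)^2\to0$ there.

The points $k(\tau-t_0)$ form a grid of spacing $2k/p\to0$ whose range exhausts $\mathbb R$. Since $h$ is Schwartz and $\int h^\pm=1-\kappa$, convergence of Riemann sums gives (a). We take $C_0$ large enough that $\kappa_\pm\ge\kappa/2$.

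**Step 2: a complex representation of small mass.** Substitute $t=\tanh\xi$ and expand $h$:
$$\Delta(\tau)=k\int\hat h(\omega)e^{-ik\omega t_0}\int_{\mathbb R}\frac{e^{-k(\xi-\xi_0)^2}}{\cosh^2\xi}\,e^{ik\omega\tau}B_{\tanh\xi}(\tau)\,d\xi\,d\omega.$$
The inner integrand is holomorphic with Gaussian decay in the strip $|\operatorname{Im}\xi|\le\pi/4$. We may therefore replace $\xi$ by $\tilde\xi=\xi+i\eta\operatorname{sgn}\omega$.

Since $B_{\tanh\xi}(\tau)=\binom pje^{\xi p\tau}/(2\cosh\xi)^p$, we have
$$e^{ik\omega\tau}B_{\tanh\tilde\xi}(\tau)=R^pB_\zeta(\tau),\qquad R=\frac{\cosh(\tilde\xi+ik\omega/p)}{\cosh\tilde\xi},\quad\zeta=\tanh(\tilde\xi+ik\omega/p).$$
Hence
$$\Delta=\iint c(\omega,\xi)\,B_{\zeta(\omega,\xi)}\,d\xi\,d\omega,\qquad c=k\,\hat h(\omega)e^{-ik\omega t_0}\,\frac{e^{-k(\tilde\xi-\xi_0)^2}}{\cosh^2\tilde\xi}\,R^p.\tag{4}$$

For real $\xi$ and $|\phi|<\pi/4$, the point $\zeta=\tanh(\xi+i\phi)$ satisfies $|\zeta|<1$ and $\operatorname{Im}\zeta/(1-|\zeta|^2)=\frac12\tan2\phi$. By (3), every $\zeta$ in (4) therefore satisfies the hypothesis of Lemma 4.

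To bound $c$, use $|\cosh(\xi+i\phi)|^2=\cosh^2\xi-\sin^2\phi$. This gives $|\cosh\tilde\xi|^2\ge\frac12$ and
$$|R|^2\le1-\frac{\sin^2(\eta+k|\omega|/p)-\sin^2\eta}{\cosh^2\xi}\le1-\frac{k\sin2\eta}{p\cosh^2\xi}.$$
The function $\cosh^{-2}$ is 1-Lipschitz and equals $1-t_0^2$ at $\xi_0$. Therefore
$$|R|^p\le\exp\Big(-\tfrac k2(1-t_0^2)\sin2\eta+k\eta|\xi-\xi_0|\Big).$$
Finally,
$$|e^{-k(\tilde\xi-\xi_0)^2}|=e^{k\eta^2-k(\xi-\xi_0)^2},\qquad\int e^{-kr^2+k\eta|r|}dr\le2\sqrt{\pi/k}\,e^{k\eta^2/4}.$$
It follows that $\iint|c|\le M$ once $C_0\ge4\sqrt\pi\|\hat h\|_1$.

Summing (4) over $\tau$ gives $\kappa_--\kappa_+=\iint c$, which proves (b). We define $\mu_0$ as the mixture of the binomial laws $B_{\operatorname{Re}\zeta}$ with weights proportional to $|c|$.

**Step 3: the reports.** Let $g_m(x)\le e^b$ be the density of $Q(\cdot\mid x/\sqrt p)$ with respect to $\nu$, evaluated at the report $m$. We may ignore reports with $g_m\equiv0$. Let $q_+,q_-,q_0,q_\Delta$ be the integrals of $g_m$ against $\mathcal P_{u,\mu}$ for $\mu=\mu_+,\mu_-,\mu_0,\Delta$. They are functions of $(u,m)$.

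The function $\Psi(a,q)=|a|^2/q^{1-\lambda}$ is jointly convex. Indeed, $|a|^2/r$ is convex and decreasing in $r$, and $q^{1-\lambda}$ is concave. By (1), (4), Jensen's inequality and Lemma 4,
$$\mathbb E_u\Psi(q_\Delta,q_0)\le M^2\,\mathbb Eg_m^{1+\lambda}.$$
Jensen's inequality also gives $\mathbb E_uq_0^{1+\lambda}\le\mathbb Eg_m^{1+\lambda}$.

Now $q_+-q_-=q_\Delta+(\kappa_+-\kappa_-)q_0$ and $q_++q_-\ge\kappa q_0$. Since $\int\mathbb Eg_m\,d\nu=1$, we obtain
$$\int\mathbb E_u\Psi(q_+-q_-,\,q_++q_-)\,d\nu\le\frac{4M^2}\kappa\int\mathbb Eg_m^{1+\lambda}\,d\nu\le\frac{4M^2e^{\lambda b}}\kappa.$$
Because $|q_+-q_-|\le q_++q_-$, we have pointwise
$$(\sqrt{q_+}-\sqrt{q_-})^2\le\frac{(q_+-q_-)^2}{q_++q_-}\le\Psi(q_+-q_-,\,q_++q_-)^{1/(1+\lambda)}.$$
Jensen's inequality over $(u,m)$ now gives (c). ∎

To obtain a bound for optimization, we choose $h$ so that the two laws move the minimizer in opposite directions.

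**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Let $0<\alpha\le c$, $\epsilon>0$ and $p\ge C(\epsilon+1/\alpha)$. Let $f=f_{1/2}$ and let $\mathcal C$ be the unit ball. Every noninteractive protocol with leakage at most $\epsilon$ and error $\alpha$ has*
$$n\ge c\,\alpha\exp\Big(c\min\Big\{\frac1\alpha,\frac1{\epsilon\alpha^2}\Big\}\Big).$$

*Proof.* Take a nonzero smooth $\chi\ge0$ supported in $(1,2)$. The function $\int\chi(\omega)\sin(\omega s)\,d\omega$ is odd and belongs to $\mathcal H$. Its integral over $s>0$ is $\int\chi(\omega)\omega^{-1}d\omega>0$. For a small absolute constant $\kappa$, a positive multiple $h$ of it therefore satisfies
$$\int|h|=2(1-\kappa),\qquad I:=\int_0^\infty h\ge4\kappa.$$

Put $t_0=3/4$ and $a_0=2/3$, so that $a_0t_0=1/2$. For a frequency $k$ to be chosen, set
$$b=\max\{\epsilon,k\},\qquad\eta=\frac k{50b},\qquad\lambda=16\eta^2.$$
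If $p\ge50Wb$, then $\eta'\le2\eta\le1/25$ and (3) holds. Take $\mu_\pm$ from Lemma 5. Let $\mathcal P_{u,\pm}$ be the equal mixture of $\mathcal P_{u,\mu_\pm}$ and the point mass at $-\frac{t_0}2(1-\kappa)\hat u$.

**The minimizers are separated.** For $|a|\le1$, put $L_\pm(a)=L_{\mathcal P_{u,\pm}}(a\hat u)$. This function is convex and does not depend on $u$. By (1) and Jensen's inequality,
$$L_{\mathcal P_{u,\pm}}(w)\ge L_\pm(\langle w,\hat u\rangle).\tag{5}$$

For $a=a_0+r/k$ and $\tau=t_0+s/k$, we have $k(\frac12-a\tau)=-a_0s-t_0r-rs/k$. Fix $r$. We apply Lemma 5(a) to $\Delta^\pm$ and the Lipschitz bound to $\mu_0$. As $k\to\infty$ and $p/k\to\infty$, this gives
$$2k\big(L_\pm(a_0+r/k)-L_\pm(a_0)\big)\le F_\pm(r)+\kappa|r|+o(1),$$
where
$$F_\pm(r)=\int\big([-a_0s-t_0r]_+-[-a_0s]_+\big)h^\pm(s)\,ds+\frac{t_0}2(1-\kappa)r.$$
Since $h$ is odd, $\int_{-\infty}^0h^\pm=\frac12(1-\kappa\mp I)$. Hence $F_\pm(0)=0$ and $F_\pm'(0)=\pm3I/8$, while $\kappa\le I/4$.

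Consequently there are absolute constants $r_0,c_0>0$ such that
$$L_\pm(a_0\mp r_0/k)\le L_\pm(a_0)-c_0/k$$
whenever $k$ and $p/k$ exceed an absolute constant. By convexity, $L_+(a)\ge L_+(a_0)$ for $a\ge a_0$, and $L_-(a)\ge L_-(a_0)$ for $a\le a_0$. Together with (5), this shows:

- If $\langle w,\hat u\rangle\ge a_0$, then $w$ has excess risk at least $c_0/k$ under $\mathcal P_{u,+}$.
- Otherwise $w$ has excess risk at least $c_0/k$ under $\mathcal P_{u,-}$.

Choose $k=c_0/(4\alpha)$. The hypotheses on $\alpha$ and $p$ ensure all the size conditions above. Adding the two expected excess risks gives $2\alpha\ge4\alpha(1-\mathrm{TV})$. Thus, for every $u$, the server's two views have total variation distance at least $1/2$.

**The reports are close.** We have $\frac52k\eta^2\le0.05k\eta$, $\lambda b=0.32k\eta$ and $(1-t_0^2)\sin2\eta\ge0.87\eta$. Hence
$$M^2e^{\lambda b}\le C_0^2\,k\,e^{-k\eta/2}=C_0^2\,k\,e^{-k^2/(100b)}.$$
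Mixing in a common point mass does not increase $H^2$. By Lemma 5(c), Lemma 1 therefore applies with $\mathsf h=O(k)\,e^{-k^2/(200b)}$. We conclude that $n\ge1/(4\mathsf h)$. Since $k^2/b=\min\{k,k^2/\epsilon\}$, the theorem follows. ∎

**Remark 1 (approximate privacy).** Let $Q$ be $(\epsilon,\delta)$-LDP and put $\nu=Q(\cdot\mid0)$. Replace $Q(\cdot\mid z)$ by $\min\{Q(\cdot\mid z),e^\epsilon\nu\}$, and assign the missing mass, which is at most $\delta$, according to $\nu$. The new randomizer has leakage at most $\epsilon+1$. The distance between the server's views changes by at most $2n\delta$. So Theorem 2 holds, with different constants, for $(\epsilon,\delta)$-LDP protocols with $\delta\le1/(8n)$.

**Remark 2 (empirical risk).** Suppose a protocol has expected excess empirical risk $\alpha$ on every dataset. By symmetrization and contraction, its population error is at most $\alpha+2/\sqrt n$. Theorem 2 therefore applies to it, with $2\alpha$ in place of $\alpha$, whenever $n\ge4/\alpha^2$.

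### 4.2 A Matching Protocol for Generalized Linear Convex Loss Functions

We first design an *ideal report* that has a density $\rho_z$ with respect to a fixed distribution $\nu$, and then enforce the budget. Given $b>0$, draw the ideal report $m$, and replace it by a fresh sample from $\nu$ if $\rho_z(m)>e^b-1$. Call the resulting law $R_z$. Its density $r_z$ is at most $e^b$.

**Lemma 6.** *There is an $\epsilon$-LDP randomizer with output law $\pi_0R_z+(1-\pi_0)\nu$, where $\pi_0$ is known, does not depend on $z$, and satisfies*
$$\pi_0\ge\tfrac12\min\{1,(e^\epsilon-1)e^{-b}\}.$$
*If $\epsilon=\ell\ln2$, the server can also obtain a sample from a law of this form using a nonprivate $\ell$-bit report and public randomness.*

*Proof.* Take $\pi_0$ equal to the stated bound. The output density lies between $1-\pi_0$ and $1-\pi_0+\pi_0e^b$. The ratio of these two numbers is at most $1+2\pi_0e^b\le e^\epsilon$.

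For the second claim, publish $N=2^\ell$ independent samples from $\nu$ for each player. She examines the first $N-1$ in turn, accepting a sample $m$ with probability $r_z(m)e^{-b}$. She sends the first accepted index, or $N$ if there is none. The selected sample has the required law with $\pi_0=1-(1-e^{-b})^{N-1}$. This satisfies the bound because $1-e^{-s}\ge\frac12\min\{1,s\}$. ∎

As in Wang, Smith and Xu, we use independent noisy copies of $z$ for the two factors of the gradient. Two copies are enough if the derivative of the loss is deconvolved.

Extend $f$ to a convex 1-Lipschitz function on $\mathbb R$. Fix an even Schwartz probability density $K$ whose Fourier transform $\mathcal FK(\omega)=\int K(s)e^{-i\omega s}ds$ is supported in $[-1,1]$. Given $k$ and $\sigma$, define $J$ by $\mathcal FJ(\omega)=\mathcal FK(\omega)e^{k^2\sigma^2\omega^2/2}$. With $K_k(s)=kK(ks)$ and $J_k(s)=kJ(ks)$, put
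$$\tilde f=f*K_k,\qquad\psi=f'*J_k.$$

> **Algorithm 1: Generalized linear loss minimization**
>
> 1. Set $k=C_1/\alpha$ for a large constant $C_1$. Set $b=\max\{\epsilon,16k\}$ and $\sigma^2=4/b$.
> 2. The ideal report is a pair $(m_1,m_2)$ of independent $\mathcal N(z,\sigma^2I_p)$ vectors. Let $\nu$ be its law at $z=0$. Each player reports according to Lemma 6.
> 3. The server makes one pass of projected SGD. At step $i$ it draws $g\sim\mathcal N(0,1)$ and uses the report of player $i$ to form
> $$G_i=\pi_0^{-1}\,\psi\Big(\langle w_i,m_1\rangle+\sigma\sqrt{1-\|w_i\|_2^2}\;g\Big)\,m_2.$$
> 4. Return the average iterate.

**Theorem 3.** *Under Assumption 1, for all $\epsilon>0$ and $0<\alpha<1$, Algorithm 1 is a noninteractive $\epsilon$-LDP protocol. It has error $\alpha$ whenever*
$$n\ge\frac C{\alpha^2}\Big(1+\frac p{\min\{\epsilon,\epsilon^2\}}\Big)\exp\Big(C\min\Big\{\frac1\alpha,\frac1{\epsilon\alpha^2}\Big\}\Big),$$
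*where $C$ is an absolute constant. The same bound holds for $\ell$-bit reports with $\epsilon=\ell\ln2$.*

*Proof.* Lemma 6 gives the privacy and communication claims.

The function $\tilde f$ is convex, 1-Lipschitz and within $O(1/k)$ of $f$. The convolution of $J_k$ with the $\mathcal N(0,\sigma^2)$ density is $K_k$, so $\mathbb E\psi(t+\sigma g)=\tilde f'(t)$. By Cauchy–Schwarz and Plancherel,
$$\Gamma:=\|\psi\|_\infty\le\|J\|_1=O\big(\|\mathcal FJ\|_2+\|(\mathcal FJ)'\|_2\big)=O(e^{k^2\sigma^2})=O(e^{4k^2/b}).$$

Under the ideal report, the mean of $\pi_0G_i$ is $\tilde f'(\langle w_i,z\rangle)z$. Under $\nu$ it is zero. So the only bias comes from the replacement step in $R_z$.

Under the ideal report, $\ln\rho_z$ is Gaussian with mean at most $b/4$ and variance at most $b/2$. Replacement requires $\ln\rho_z>3b/4$, which has probability at most $e^{-b/4}$. Apply Cauchy–Schwarz in each unit direction. Since $b\ge16k$, the bias has norm at most
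$$\Gamma\sqrt{1+\sigma^2}\,e^{-b/8}=O(e^{-k}).$$

The law of the actual report is at most the sum of $\nu$ and the ideal law. Hence $\mathbb E\|G_i\|_2^2\le2\pi_0^{-2}\Gamma^2(1+p\sigma^2)$. We apply Lemma 2 to the population risk of $\tilde f$. For large $C_1$, it gives error $\alpha$ with
$$n=O\big(\alpha^{-2}\pi_0^{-2}(1+p/b)\,e^{8k^2/b}\big).$$
If $\epsilon\ge16k$, then $b=\epsilon$ and $\pi_0\ge1/4$. Otherwise $b=16k$ and $\pi_0\ge\frac12\epsilon e^{-16k}$, so $n=O(p\alpha^{-2}\epsilon^{-2}e^{33k})$. Both cases give the stated bound. ∎

**Corollary 1.** *Let $C/\alpha^2\le p\le\mathrm{poly}(1/\alpha)$ for a sufficiently large constant $C$. The hinge loss can be minimized over the unit ball to error $\alpha$ by $\mathrm{poly}(1/\alpha)$ noninteractive $\epsilon$-LDP players if and only if $\epsilon=\Omega\big(1/(\alpha^2\ln(1/\alpha))\big)$. The same threshold holds for the number of bits per report.*

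*Proof.* Theorem 3 gives sufficiency. For necessity we may assume $\epsilon\le1/\alpha^2$, and then Theorem 2 applies. ∎

**Remark 3.** The reports depend on neither $f$ nor $\mathcal C$. To minimize empirical risk, let $T$ be the sample size in Theorem 3. Run $T$ steps with uniformly sampled players, using a zero gradient whenever a player repeats. This adds bias at most $T/n$, so $n=T/\alpha$ gives excess empirical risk $O(\alpha)$.

### 4.3 The Exact Constant for Evaluating the Hinge Risk

Fix $\theta\in(0,1)$ and the loss $f_\theta$. In *risk evaluation*, the server receives a point $w$ of the unit ball after collecting the reports. For every fixed $w$ and $\mathcal P$, it must estimate $L_{\mathcal P}(w)$ within $\alpha$ with probability at least $2/3$. Let $n_\theta(\alpha,\epsilon,p)$ be the least number of noninteractive $\epsilon$-LDP players for which this is possible.

**Lemma 7.** *(a) There are real trigonometric polynomials $P_k(t)=\sum_{|j|\le k}c_je^{ijt}$ with $|c_j|=O(1)$ such that $|P_k(t)-f_\theta(t)|\le(\beta_*+o(1))/(2k)$ for $|t-\theta|\le1$.*

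*(b) For every $\beta'\in(0,\beta_*)$, some $h\in\mathcal H$ satisfies $\int|s|h(s)\,ds>\beta'\int|h|$.*

*Proof.* (a) Put $s=t-\theta$, so that
$$2f_\theta(t)=|\sin s|+\big(|s|-|\sin s|-s\big).$$
A polynomial of degree $k$ in $\sin s$ approximates the first term within $E_k$. The second term is $C^2$ on $[-1,1]$, so it has a $C^2$ extension of period $2\pi$. Jackson's theorem approximates that extension within $O(k^{-2})$. The resulting $P_k$ is uniformly bounded on $\mathbb R$, and hence so are its coefficients.

(b) Suppose not. By Hahn–Banach, there is a function $e$ with $\|e\|_\infty\le\beta'$ such that $|s|-e(s)$ annihilates $\mathcal H$. The distributional Fourier transform of $|s|-e(s)$ is then supported in $[-1,1]$. By the Paley–Wiener–Schwartz theorem, this function agrees almost everywhere with an entire function of exponential type at most 1. This contradicts Lemma 3. ∎

The next protocol gains two factors of $1-\theta^2$ over plain Gaussian deconvolution. The first comes from removing most of the noise along $z$. The second comes from hiding the informative vector among decoys, which the server can discard when $\langle w,z\rangle$ is near the kink.

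Using two separate extra coordinates, we pad $z$ and $w$ to unit vectors without changing $t=\langle w,z\rangle$.

> **Algorithm 2: Hinge risk evaluation** (with a fixed parameter $0<\eta<\theta/5$)
>
> 1. Set
> $$k=\Big\lceil\frac{(1+2\eta)\beta_*}{2\alpha}\Big\rceil,\quad\gamma^2=\frac{2\epsilon}{1-\theta^2+13\eta},\quad\sigma^2=\frac2{\eta\gamma^2},\quad N=\big\lceil e^{(\theta-4\eta)^2\gamma^2/2}\big\rceil.$$
> 2. The ideal report consists of $U_1,U_2\sim\mathcal N(z,\sigma^2I)$ and a list $V_1,\dots,V_N$. A uniformly random entry of the list is $V\sim\mathcal N(\gamma z,I-(1-\eta)zz^\top)$, and the others are $\mathcal N(0,I)$. All draws are independent.
> 3. Under $\nu$, the vectors $U_1,U_2$ are $\mathcal N(0,\sigma^2I)$ and all list entries are $\mathcal N(0,I)$. Each player reports according to Lemma 6 with $b=\epsilon$.
> 4. From each report, the server computes $t_1=\langle w,U_1\rangle$, $t_2=\langle w,U_2\rangle$ and $S=\max_l\langle w,V_l\rangle/\gamma$. With $a_j=(1-\eta)j^2/(2\gamma^2)$, define
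> $$Y(S,t_2)=\sum_{|j|\le k}\frac{c_j}{\sqrt{1-2a_j\sigma^2}}\exp\Big(ijS+\frac{j^2}{2\gamma^2}-\frac{a_jt_2^2}{1-2a_j\sigma^2}\Big).$$
> 5. If $t_1<\theta-\eta$, let $Z=\theta-t_2$, clipped to $[-3,3]$. If $|t_1-\theta|\le\eta$ and $t_2\ge\theta-3\eta$, let $Z=Y(S,t_2)$. Otherwise let $Z=0$.
> 6. Return $(\bar Z-(1-\pi_0)\mathbb E_\nu Z)/\pi_0$, where $\bar Z$ is the average over the players.

**Theorem 4.** *Fix $\theta\in(0,1)$. Let $\alpha\to0$ with $\epsilon\alpha\to\infty$, $\epsilon\alpha^2\ln(1/\alpha)\to0$ and $p/\epsilon\to\infty$. Then*
$$\ln n_\theta(\alpha,\epsilon,p)=(1+o(1))\,\frac{(1-\theta^2)^2\beta_*^2}{8\epsilon\alpha^2}.$$
*The same formula holds for $\ell$-bit reports with $\epsilon=\ell\ln2$.*

*Proof.* **Lower bound.** Fix a small $\kappa>0$. By Lemma 7(b), choose $h\in\mathcal H$ with $\int|h|=2(1-\kappa)$ and
$$\int[-s]_+h(s)\,ds=\tfrac12\int|s|h(s)\,ds\ge(\beta_*-\kappa)(1-\kappa).$$
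Apply Lemma 5 with
$$t_0=\theta,\qquad k=\frac{(\beta_*-2\kappa)(1-\kappa)}{2\alpha},\qquad\eta=\frac{(1-\theta^2)k}{2\epsilon}.$$
The hypotheses give $\eta\to0$, $Wk/p=o(\eta)$ and $\ln k=o(k^2/\epsilon)$. Hence (3) holds for some $\lambda=(2+o(1))\eta^2$, and
$$\ln M^2=-(1+o(1))\frac{(1-\theta^2)^2k^2}\epsilon,\qquad\lambda\epsilon=(1+o(1))\frac{(1-\theta^2)^2k^2}{2\epsilon}.$$

In particular $kM\to0$. By Lemma 5(a) and (b),
$$k\big(L_{\mathcal P_{u,\mu_+}}(\hat u)-L_{\mathcal P_{u,\mu_-}}(\hat u)\big)\to\int[-s]_+h(s)\,ds.$$
The two risks at $w=\hat u$ therefore eventually differ by more than $2\alpha$. A correct protocol must give views at total variation distance at least $1/3$ for every $u$. Lemmas 1 and 5(c) yield
$$\ln n\ge(1-o(1))\frac{(1-\theta^2)^2k^2}{2\epsilon}.$$
Letting $\kappa\to0$ proves the lower bound.

**Upper bound.** We analyze Algorithm 2, with its own values of $k$ and $\eta$. Call a quantity *negligible* if it is $e^{-\Omega(\epsilon)}$, where the constant may depend on $\theta$ and $\eta$.

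Since $k=o(\epsilon)$, we have $a_j\sigma^2=o(1)$, and both $|Y|$ and $|Z|$ are always at most $e^{o(\epsilon)}$. Thus events of negligible probability change their means by $o(\alpha)$.

*Replacement is negligible.* The density of the ideal report is
$$\rho_z=\rho^{(0)}(U_1,U_2)\cdot\frac1N\sum_l\rho^{(1)}(V_l),\qquad\rho^{(1)}(v)\le\eta^{-1/2}e^{\langle v,z\rangle^2/2},$$
where $\rho^{(1)}$ is the density of $V$ with respect to $\mathcal N(0,I)$. Each of the following holds except with negligible probability:

- $\ln\rho^{(0)}\le\eta\gamma^2$, because $\ln\rho^{(0)}\sim\mathcal N(\eta\gamma^2/2,\eta\gamma^2)$.
- $|\langle V,z\rangle|\le(1+\eta)\gamma$, because $\langle V,z\rangle\sim\mathcal N(\gamma,\eta)$.
- The decoys contribute at most $e^{\eta\gamma^2}$ to the average, by Markov's inequality.

Since $(1+\eta)^2-(\theta-4\eta)^2\le1-\theta^2+10\eta$, these three events imply
$$\ln\rho_z\le(1-\theta^2+12\eta)\gamma^2/2+O(1)<\ln(e^\epsilon-1).$$
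We may therefore compute the bias under the ideal report.

*The bias.* The variable $S^*=\langle w,V\rangle/\gamma$ is Gaussian with mean $t$ and variance $(1-(1-\eta)t^2)/\gamma^2$. It is independent of $t_2\sim\mathcal N(t,\sigma^2)$. Gaussian integration gives
$$\mathbb Ee^{ijS^*+j^2/(2\gamma^2)}=e^{ijt+a_jt^2},\qquad\mathbb E\,\frac{\exp\big(-a_jt_2^2/(1-2a_j\sigma^2)\big)}{\sqrt{1-2a_j\sigma^2}}=e^{-a_jt^2}.$$
Hence $\mathbb EY(S^*,t_2)=P_k(t)$.

Suppose $|t-\theta|\le2\eta$. Except with negligible probability, both $S^*$ and $t_2$ exceed $\theta-3\eta$. The probability that some decoy has $\langle w,V_l\rangle\ge(\theta-3\eta)\gamma$ is at most $Ne^{-(\theta-3\eta)^2\gamma^2/2}$, which is also negligible. Outside these events, $S=S^*$.

Given $z$, the variable $t_1$ is independent of $(S,t_2)$. We consider its three ranges.

- On $t_1<\theta-\eta$, the conditional bias of $Z$ is $o(\alpha)$ if $t\le\theta$.
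- On $t_1>\theta+\eta$, it is zero if $t\ge\theta$.
- On $|t_1-\theta|\le\eta$, it is at most $(\beta_*+o(1))/(2k)$ if $|t-\theta|\le2\eta$.

In each case, the range has negligible probability when the condition on $t$ fails. So the output has bias at most $(1+o(1))\alpha/(1+2\eta)$, which is eventually below $(1-\eta)\alpha$.

*The variance.* Because of the condition on $t_2$ in Step 5, every report satisfies
$$|Z|\le\Gamma:=O(k)\exp\Big(\frac{k^2}{2\gamma^2}\big(1-(1-\eta)(\theta-3\eta)^2\big)\Big).$$
Also $\pi_0\ge1/4$. By Chebyshev's inequality, $n=O(\Gamma^2/(\eta\alpha)^2)$ players suffice. Thus
$$\ln n\le\frac{(1-\theta^2)^2\beta_*^2+O(\eta)}{8\epsilon\alpha^2}+O(\ln(1/\alpha)).$$
The last term is of lower order by hypothesis. Letting $\eta\to0$ completes the proof. ∎

**Remark 4.** Wang, Smith and Xu place the kink at $1/2$ because the loss with kink at 1 is linear on the unit ball. The factor $(1-\theta^2)^2$ shows how the difficulty fades as the kink approaches 1. For their loss, the exponent in Theorem 4 is $9\beta_*^2/(128\,\epsilon\alpha^2)$.

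## 5. Discussion

The exponential factor in Theorem 1 can be reduced to $\exp(O(\min\{1/\alpha,1/(\epsilon\alpha^2)\}))$, and the order of this exponent cannot be improved. Raising the budget from 1 to $1/\alpha$ leaves the order unchanged. Beyond that point it decreases as $1/\epsilon$. In high dimension, polynomially many players suffice only when each reveals, up to a logarithmic factor, as much as is needed to estimate her own inner product within $\alpha$.

Two questions remain. We obtain the exact constant only for risk evaluation, and convexity may lead to a different constant for minimization. Our lower bound also leaves open whether the factor $p$ in Theorem 3 must multiply the exponential term.
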